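# The Largest Order for Sequential Change-point Detection in Binomial Time Series with Bounded Log-odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Andrews monitor a Binomial AR(1) model with group size $n$ after fitting it to $m$ observations. We determine, up to constant factors, how large the order $p$ can be when the log-odds stay bounded during the observation period and the covariates are bounded and non-degenerate. For $n\le\sqrt p$, the worst-case sample size needed to estimate the parameter, or to detect a parameter change of unit size, is $\exp\{\Theta((np)^{1/3})\}$. For fixed $n$, the largest order is therefore proportional to $\log^3m$. We also find the rate for $\sqrt p<n\le e^{c_0p}$, where $c_0$ is a small constant.

The score statistic of Liu and Andrews, with a larger threshold, attains these rates. The lower bound holds for every procedure and is realized by two examples. One has an i.i.d. exogenous variable, large coefficients and a non-stationary start. The other is stationary with bounded coefficients, and its covariate reacts to past counts. As an application, we find how little spectral mass a stationary binary process with non-degenerate conditional probabilities can put on a short arc.

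## 1 Introduction

A fitted time series model is useful only while its parameters stay the same, and sequential change-point detection checks this as the data arrive. The usual guarantee says that a fixed change is found with probability tending to one as the training length $m$ grows. It does not say how long is long enough. In an autoregression the answer depends on the process itself, because the process generates its own regressors.

In this work, we study the question for the logistic Binomial AR($p$) model of Liu and Andrews [1]. They define the model for every order, and they prove consistency of the estimator and of a monitoring procedure for $p=1$. Daily logins or weekly infection counts can require a much longer memory. In [1], the compact parameter space and the bounded covariates keep all success probabilities away from 0 and 1. We keep this property and ask how fast $p$ may grow with $m$.

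Every observation then contains fresh randomness, so one might expect a sample size polynomial in $p$ to suffice. It does not. Feedback that moves the success probability only slightly can remove almost all slow fluctuations from the counts. A change that acts only through those fluctuations is then invisible. For group size $n\le\sqrt p$, a change of unit size can stay hidden for $\exp\{c(np)^{1/3}\}$ observations, while $\exp\{C(np)^{1/3}\}$ observations always suffice. In particular, a larger group makes the worst case harder.

Each of our two examples departs from the setting of [1] in one respect besides the order. The first does not start from its stationary law, and its coefficients grow with $p$. The second has a covariate that responds to earlier counts, as advertising or a public health measure would. If the covariates are exogenous and the coefficients are also uniformly summable, the information is only polynomially small. We do not settle the remaining case of stationary models with exogenous covariates and large coefficients.

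Section 2 reviews earlier work. Section 3 defines the model, bounds its information matrix and gives the two examples. Section 4 analyzes the monitoring procedure, and Section 5 gives the lower bound for all procedures. Section 6 contains the application to spectra. All proofs are in the Appendix.

## 2 Literature Review

Monitoring after a training period goes back to Chu et al. [2]. Kirch and Tadjuidje Kamgaing [3] develop it for general estimating functions. Fokianos and Kedem [4] give the partial likelihood theory for time series following generalized linear models, assuming a positive definite second moment matrix for the regressors. Liu and Andrews [1] combine these approaches. The dimension is fixed in all these papers, so the size of the smallest eigenvalue of that matrix plays no role.

In control theory, a lower bound on this eigenvalue is called persistent excitation. Lai and Wei [5] study it for systems of fixed order. The closest hardness result that we know is due to Tsiamis and Pappas [6]. They show that learning a linear system can require a sample exponential in its dimension when the noise reaches some coordinates only through a long chain. Their states are Gaussian and unbounded. Here both the observations and the feedback are bounded, and this leads to a different, stretched exponential rate.

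Binary sequences whose conditional probabilities stay away from 0 and 1 are the sources of Santha and Vazirani [7]. For a stationary source of this kind, the Kolmogorov–Szegő formula and Jensen's inequality give spectral mass at least $e^{-C/s}$ to every arc of length $s$. Borichev et al. [8] show that a finitely valued stationary process is periodic if its spectrum has a zero of depth $e^{-b/|\omega|}$ with $b$ large. They ask for further restrictions on such spectra. For non-degenerate sources, we replace $1/s$ by the sharp order $1/\sqrt s$.

Our proofs borrow two ideas. The examples use noise shaping, the principle behind the sigma-delta quantizers of Daubechies and DeVore [9] and Güntürk [10]. Those quantizers choose their bits deterministically, whereas ours must remain random. The truncation of a dilated analytic function, which we use to reach a finite order, also appears in [8].

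The eigenvalue bound uses subharmonic estimates for power series with bounded coefficients, in the manner of Borwein et al. [11]. Such estimates give the exponent $1/3$ in mean-based trace reconstruction [12], [13]. We apply them to the mean response of a time series after a change of measure. To our knowledge, the resulting rates in $p$ and $n$ are new.

## 3 Binomial autoregressive model of order $p$

Let $(\mathcal F_t)_{t\ge0}$ be a filtration. The initial counts $X_{1-p},\dots,X_0\in\{0,\dots,n\}$ are observed and $\mathcal F_0$-measurable. The pair $(W_t,X_t)$ is $\mathcal F_t$-measurable, where $W_t\in\mathbb R^l$ is the covariate. Let $\mathcal C_t$ be generated by $\mathcal F_{t-1}$ and $W_t$, and let $\sigma(x)=1/(1+e^{-x})$. The model is
$$X_t\mid\mathcal C_t\sim\mathrm{Bin}(n,\pi_t),\tag{1}$$
$$\pi_t=\sigma(\beta_t^TZ_{t-1}),\qquad Z_{t-1}=(1,X_{t-1},\dots,X_{t-p},W_t^T)^T.\tag{2}$$
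A parameter is written $\beta=(\varphi_0,\varphi_1,\dots,\varphi_p,\gamma^T)^T$, and $\|\cdot\|$ is the Euclidean norm. We fix $B\ge4$ and an integer $N\ge1$. Observation ends at time $M=(N+1)m$.

**Assumption 1.** For all $t$, $W_t\in[-1,1]^l$ and $\mathrm{Var}(W_t\mid\mathcal F_{t-1})\succeq(Bn)^{-1}I$.

**Assumption 2.** With probability at least $1-\varepsilon$, we have $\sigma(-B)\le\pi_t\le\sigma(B)$ for all $1\le t\le M$.

For a suitable $B$, Assumption 1 covers i.i.d. exogenous variables in $[-1,1]^l$ with a non-singular covariance matrix. It excludes collinear choices such as $W_t=X_{t-1}/n$.

Throughout the paper $n\le e^p$. The rates are expressed through
$$\Psi=\Psi(n,p)=\begin{cases}(np)^{1/3},&n\le\sqrt p,\\[2pt] \sqrt{p\log(en/\sqrt p)},&n>\sqrt p.\end{cases}\tag{3}$$

### 3.1 Properties of the information matrix

The first result limits how nearly collinear the regressors can be. It requires no stationarity or mixing, and it does not use the link (2).

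**Theorem 3.1.** Suppose that (1) and Assumption 1 hold, and that $\sigma(-B)\le\pi_t\le\sigma(B)$ almost surely for all $t$. There are a constant $C=C(B,l)$ and an integer $T\le Cp$ such that, for every $t_0\ge0$,
$$\sum_{t=t_0+1}^{t_0+T}E\big[Z_{t-1}Z_{t-1}^T\mid\mathcal F_{t_0}\big]\succeq e^{-C\Psi}I.$$

The proof is in Section 7.2. For a stationary process it follows, after enlarging $C$, that the information matrix
$$\Sigma=E\big[n\pi_1(1-\pi_1)Z_0Z_0^T\big]$$
satisfies $\lambda_{\min}(\Sigma)\ge e^{-C\Psi}$.

The next statement shows where examples attaining this bound cannot be found. Write $\|\beta\|_*=|\varphi_0|+n\sum_{j=1}^p|\varphi_j|+\|\gamma\|_1$.

**Proposition 3.1.** Suppose that (1), (2) and Assumption 1 hold, that each $W_t$ is independent of $\mathcal F_{t-1}$, and that $\beta_t\equiv\beta$ with $\|\beta\|_*\le B$. Then $E[Z_{t-1}Z_{t-1}^T]\succeq c(np)^{-2}I$ for $t>p$, where $c=c(B,l)>0$.

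The proof, a standard conditional variance argument, is in Section 7.3.

### 3.2 Two least informative models

Both examples come from one feedback loop. Let $\xi_t=\pm1/(2\sqrt n)$ with equal probabilities, independently of the past. Put $x_t=X_t/n-1/2$ for $t\ge1$ and $x_t=0$ for $t\le0$. Given weights $b_j$ and $f_j$, generate the counts by (1) with
$$\pi_t=\sigma(U_t+\xi_t),\qquad U_t=-\sum_{j=1}^pb_jx_{t-j},\qquad\text{and put}\quad V_t=\sum_{j=1}^pf_jx_{t-j}.\tag{4}$$

**Lemma 3.1.** There are absolute constants $c_0\in(0,1)$ and $p_0$ with the following property. Let $p\ge p_0$, $n\le e^{c_0p}$ and $K=e^{\Psi/2000}$. Then $np\le K^{1/10}$, and there are non-negative weights $b_j,f_j$ with $\sum_jf_j=1$ such that
$$P\big(|U_t|\le1/2\text{ and }|V_t|\le K^{-1}\text{ for all }1\le t\le K\big)\ge1-K^{-1}.$$

The proof is in Section 7.4. We take $p_0$ large enough for all later estimates.

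Informally, the exponent for $n\le\sqrt p$ arises as follows. Damping the frequencies below $s$ by a factor $e^{-\Psi}$ takes feedback with variance of order $s\Psi/n$. Such feedback leaves its allowed range with probability about $e^{-n/(s\Psi)}$. A weighted average of $p$ observations can damp the other frequencies by about $e^{-ps}$. Equating the three exponents gives $\Psi^3=np$.

**Definition 1. Model I (exogenous covariate).** Run (4) and use its first $p$ counts as the initial values $X_{1-p},\dots,X_0$. With time relabeled in this way, the process follows (1) and (2) for $t\ge1$, with
$$W_t=\xi_t,\qquad\beta_0=\Big(\tfrac12\sum_jb_j,\,-b_1/n,\dots,-b_p/n,\,1\Big)^T.$$

**Definition 2. Model II (reacting covariate).** Mark each $t\in\mathbb Z$ independently as a reset time, with probability $K^{-1/2}$. Let $x_t=X_t/n-1/2$ for all $t$. Define $U_t$ as in (4), but keep only the terms for which $t-j$ is later than the last reset before $t$. Put
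$$W_t=\max\{-\tfrac12,\min\{U_t,\tfrac12\}\}+\xi_t,\qquad\beta_0=(0,\dots,0,1)^T,$$
and generate $X_t$ by (1) and (2).

**Theorem 3.2.** Let $p\ge p_0$ and $n\le e^{c_0p}$. Model II is strictly stationary and geometrically $\phi$-mixing. It satisfies Assumption 1, has $1/4\le\pi_t\le3/4$ for all $t$, and has
$$\lambda_{\min}(\Sigma)\le e^{-\Psi/6000}.$$

The proof is in Section 7.5. Thus the exponent in Theorem 3.1 is optimal up to a constant, jointly in $n$ and $p$.

## 4 Sequential change-point detection for the Binomial AR($p$) model

We use the close-end scheme of [1]. Under $H_0$, $\beta_t=\beta_0$ for all $t\le M$. Under $H_a$, the parameter equals $\beta_0$ before time $m+k^*$ and $\beta_1$ from that time on, where $1\le k^*\le Nm$.

Let $\hat\beta$ maximize the partial likelihood of the first $m$ observations over $\mathbb R^{p+l+1}$, and put
$$S(m,k)=\sum_{t=m+1}^{m+k}Z_{t-1}\big(X_t-n\sigma(\hat\beta^TZ_{t-1})\big).$$
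An alarm is raised at the first $k\le Nm$ with
$$m^{-1}S(m,k)^TS(m,k)\ge m^{1/2}.\tag{5}$$
This is the statistic of [1] with the identity matrix and a constant weight. We use a growing threshold and do not claim a limiting null distribution for growing $p$.

**Theorem 4.1.** There is a constant $C=C(B,l,N)$ such that the following holds under Assumptions 1 and 2 whenever $m\ge e^{C\Psi}$. With probability at least $1-\varepsilon-m^{-1/20}$:

(a) $\hat\beta$ exists, is unique, and satisfies $\|\hat\beta-\beta_0\|\le m^{-2/5}$.

(b) There is no alarm before the change, and no alarm at all under $H_0$.

(c) If $\|\beta_1-\beta_0\|\ge m^{-1/10}$ and $k^*+m^{9/10}\le Nm$, an alarm is raised at some $k\le k^*+m^{9/10}$.

The proof is in Section 7.6.

## 5 Power analysis of arbitrary tests

In either model of Section 3.2, consider the change
$$\beta_1=\beta_0+\Delta,\qquad\Delta=(-1,\,2f_1/n,\dots,2f_p/n,\,0)^T.\tag{6}$$
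It has $\|\Delta\|\ge1$. In Model II it introduces positive autoregression of total strength $n\sum_{j\ge1}\varphi_j=2$ where there was none, and both parameters satisfy $\|\beta\|_*\le4$.

Let $P_{t^*}$ be the law of all observations up to time $M$ when $\beta_1$ is in force from time $t^*$. Let $P_\infty$ be the law without a change. The rule that generates the covariate is the same under all these laws.

**Theorem 5.1.** Let $p\ge p_0$, $n\le e^{c_0p}$, $K=e^{\Psi/2000}$ and $M\le K^{1/4}$. In both Model I and Model II,
$$d_{TV}(P_\infty,P_{t^*})\le K^{-1/5}\qquad\text{for every }1\le t^*\le M.$$
All these laws satisfy Assumptions 1 and 2, with $\varepsilon=K^{-1/5}$ in Model I and $\varepsilon=0$ in Model II.

The proof is in Section 7.7. A procedure with false alarm probability $\alpha$ therefore has power at most $\alpha+K^{-1/5}$, even if it is given $\beta_0$, $\beta_1$ and $t^*$. Taking $t^*=1$ gives a lower bound for estimation, since no estimate lies at distance less than $1/2$ from both parameters.

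Theorems 4.1 and 5.1 together give the following.

**Corollary 5.1.** Let $l=1$, and let $m,p\to\infty$ with $\log n=o(p)$. Consider all processes satisfying Assumptions 1 and 2 with $\varepsilon=1/m$, and all changes with $\|\beta_1-\beta_0\|\ge1$ and $k^*\le Nm/2$. There are constants $0<c<C$, depending only on $B$ and $N$, such that:

(a) If $\Psi\le c\log m$, then $\hat\beta$ is consistent, and rule (5) has size tending to 0 and power tending to 1, uniformly over the class.

(b) If $\Psi\ge C\log m$, no estimator is uniformly consistent, and every procedure of size at most $\alpha$ has worst-case power at most $\alpha+o(1)$.

Solving $\Psi\asymp\log m$ gives the largest order to which the consistency and power results of [1] extend over this class:
$$p\asymp\frac{\log^3m}{n}\quad\text{for }n\le\log m,\qquad\quad p\asymp\frac{\log^2m}{\log(en/\log m)}\quad\text{for }\log m\le n\le m^{o(1)}.$$

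## 6 Application to the spectra of binary time series

Let $(X_t)_{t\in\mathbb Z}$ be any stationary binary process with
$$\theta\le P(X_t=1\mid X_{t-1},X_{t-2},\dots)\le1-\theta$$
for some $\theta>0$. Let $\varrho$ be the spectral measure of the centered process on $\mathbb R/2\pi\mathbb Z$.

**Theorem 6.1.** (a) There is $C=C(\theta)$ such that $\varrho([\omega_0-s,\omega_0+s])\ge e^{-C/\sqrt s}$ for all $\omega_0$ and $0<s\le1$.

(b) There is an absolute $c>0$ such that, for each sufficiently small $s$, some such process with $\theta=1/4$ has $\varrho([-s,s])\le e^{-c/\sqrt s}$.

The process in (b) depends on $s$. The proof is in Section 7.8.

## 7 Appendix

Put $\psi=\Psi^2/p$. If $n\le\sqrt p$, then $\psi=n/\Psi\le1$. Otherwise $\psi=\log(en/\sqrt p)>1$. In both cases,
$$p^{1/3}\le\Psi\le\sqrt{p(1+\log n)}\le\sqrt2\,p,\qquad\log(np)\le3\log\Psi+\psi\le5\Psi.\tag{7}$$
Fixed powers of $n$ and $p$ can therefore be absorbed into $e^{C\Psi}$. For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of its coefficient sequence. Auxiliary symbols are local to each proof.

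### 7.1 An inequality for polynomials

**Lemma 7.1.** Let $F$ be a polynomial of degree at most $p$. Let $a,h\in(0,1]$ and $0<\kappa\le h/3$. Suppose that for each $\omega$ in a dense set there is a power series $D$ such that:

- its coefficients have modulus at most 1;
- $|D((1-h)e^{i\omega})|\ge a/h$;
- the coefficients of $1,z,\dots,z^{T-1}$ in $FD$ have modulus at most $\delta$.

Then
$$\|F\|_2\le\big(\delta+\|F\|_1e^{-\kappa T/2}\big)\exp\Big\{2\kappa p+\frac{14h}{\kappa}\log\frac4a\Big\}.$$

*Proof.* Assume $F\ne0$ and put $\delta'=\delta+\|F\|_1e^{-\kappa T/2}$. Fix $\omega$, and rotate the variable so that $\omega=0$. Let $\Omega$ be the closed disc with center $1-2h/3$ and radius $R=2h/3-\kappa/2\ge h/2$.

For $z\in\Omega$ we have $|z|\le1-\kappa/2$ and $|1-z|^2\le(4h/3)\operatorname{Re}(1-z)$. Hence
$$1-|z|\ge\frac{1-|z|^2}{2}=\operatorname{Re}(1-z)-\frac{|1-z|^2}{2}\ge\frac{|1-z|^2}{4h}.$$
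Every coefficient of $FD$ is bounded by $\|F\|_1$. So on $\Omega$,
$$|D(z)|\le\frac1{1-|z|},\qquad|F(z)D(z)|\le\frac{\delta'}{1-|z|}.$$
The function $g(z)=(1-z)^2D(z)/(4h)$ therefore satisfies $|g|\le1$ and $|Fg|\le\delta'$ on $\Omega$. Also $|g(1-h)|\ge a/4$.

The Poisson kernel of $\Omega$, at a point at distance $r$ from the center, lies between $(R-r)/(R+r)$ and its reciprocal. It is at most $8h/(3\kappa)$ at the point $1-\kappa$, and at least $1/5$ at the point $1-h$. Let $\mathsf P_z$ denote harmonic measure on $\partial\Omega$. Since $\log|F|$ and $\log|g|$ are subharmonic and $\log(1/|g|)\ge0$,
$$\log\frac{|F(1-\kappa)|}{\delta'}\le\int\log\frac1{|g|}\,d\mathsf P_{1-\kappa}\le\frac{14h}\kappa\int\log\frac1{|g|}\,d\mathsf P_{1-h}\le\frac{14h}\kappa\log\frac4a.$$
By continuity this bounds $F$ on the whole circle $|z|=1-\kappa$. Parseval's identity and $(1-\kappa)^{-p}\le e^{2\kappa p}$ finish the proof. ∎

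### 7.2 Proof of Theorem 3.1

Take $t_0=0$ and $\theta=\sigma(-B)$. All expectations are conditional on $\mathcal F_0$. Countable dense sets of vectors and frequencies suffice, so null sets cause no difficulty.

Fix $v=(v_0,\dots,v_p,w^T)^T$, and put
$$\mathcal E=\sum_{t=1}^TE(v^TZ_{t-1})^2,\qquad Y_t=v_0+\sum_{j=1}^pv_jX_{t-j},\qquad F(z)=\sum_{j=1}^pv_jz^j.$$
Assumption 1 gives $\|w\|^2\le Bn\mathcal E$, and hence $EY_t^2\le Cn\mathcal E$ for $t\le T$.

Let $L$ be a difference of two probability densities on the sample space, and define
$$D(z)=\sum_{j\ge0}d_jz^j,\qquad d_j=E[LX_{j+1}]/n.$$
Then $|d_j|\le1$. Since $EL=0$ and the initial counts are $\mathcal F_0$-measurable, the coefficient of $z^{t-1}$ in $FD$ is $E[LY_t]/n$. By the Cauchy–Schwarz inequality, the first $T$ coefficients are bounded by
$$\delta=C\sqrt{\mathcal E\,EL^2}.\tag{8}$$

We use the densities
$$L^q=\prod_{t=1}^k\frac{q_t^{X_t}(1-q_t)^{n-X_t}}{\pi_t^{X_t}(1-\pi_t)^{n-X_t}},$$
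where $q_t\in[0,1]$ is $\mathcal C_t$-measurable. Each factor has conditional mean one given $\mathcal C_t$, and it replaces the success probability $\pi_t$ by $q_t$. Let $\kappa=\Psi/(6p)$.

*Case $n\le\sqrt p$.* Take $h=\psi$ and $k=\lceil3/h\rceil$, so that $nk\le4\Psi$. For a frequency $\omega$, let
$$q_t^\pm=\tfrac12\big(1\pm\cos((t-1)\omega)\big),\qquad L=L^{q^+}-L^{q^-}.$$
Then $|L|\le\theta^{-4\Psi}$, and $d_j=\cos(j\omega)$ for $j<k$. With $r=1-h$,
$$\operatorname{Re}D(re^{i\omega})\ge\sum_{j\ge0}r^j\cos^2(j\omega)-\frac{2r^k}{h}\ge\frac1{2h}-\frac{2e^{-3}}h\ge\frac1{4h}.$$
Here we used $\sum_jr^j\cos(2j\omega)=\operatorname{Re}\,(1-re^{2i\omega})^{-1}>0$. So we may take $a=1/4$.

*Case $n>\sqrt p$.* Take $h=k=1$ and $a=\theta p^{1/4}n^{-1/2}\le\theta$. Let $q_1=\pi_1+a$ and $L=L^q-1$. Then $D(0)=a$ and
$$EL^2\le E\Big(1+\frac{a^2}{\pi_1(1-\pi_1)}\Big)^n\le e^{\sqrt p}\le e^\Psi.$$

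In both cases $\kappa\le h/3$, $h\log(4/a)\le C\psi$ and $EL^2\le e^{C\Psi}$. Since $\psi/\kappa=6\Psi$, Lemma 7.1 and (8) give
$$\|F\|_2\le e^{C_1\Psi}\big(\sqrt{\mathcal E}+\|F\|_2\,e^{-\Psi T/(12p)}\big),$$
where $C_1$ does not depend on $T$. Choose $T=\lceil12(C_1+1)p\rceil$. The last term can then be absorbed on the left, so $\|F\|_2\le2e^{C_1\Psi}\sqrt{\mathcal E}$.

Finally, $|v_0|\le(EY_1^2)^{1/2}+n\sqrt p\,\|F\|_2$. Together with (7), these bounds give $\|v\|^2\le e^{C\Psi}\mathcal E$. ∎

### 7.3 Proof of Proposition 3.1

Write $v$ as above, and put $\mathcal E=E(v^TZ_{t-1})^2$ and $\eta_r=\beta^TZ_{r-1}$. Fix $1\le j\le p$ and let $i=t-j\ge1$. Condition on $W_1,\dots,W_t$ and on all counts before time $t$ except $X_i$. By exogeneity, the conditional law of $X_i$ is
$$q(x)\propto\binom nxe^{x\eta_i}\prod_{r=i+1}^{t-1}e^{X_r\eta_r}(1+e^{\eta_r})^{-n}.$$
Increasing $x$ by one changes $\eta_r$ by $\varphi_{r-i}$, and the logarithm of each factor in the product is $n$-Lipschitz in $\eta_r$. Every $x$ has a neighbor $x'$ with $\binom n{x'}\ge\frac12\binom nx$. For this neighbor, $q(x')\ge\frac12e^{-2B}q(x)$.

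Thus $\max_xq(x)$ is bounded away from one. The conditional variance of the integer $X_i$ is at least $(1-\max_xq(x))/2$, so $v_j^2\le C\mathcal E$. Also $\|w\|^2\le Bn\mathcal E$, and
$$|v_0|\le\sqrt{\mathcal E}+n\sum_{j\ge1}|v_j|+\sqrt l\,\|w\|\le Cnp\sqrt{\mathcal E}.$$
Hence $\|v\|^2\le C(np)^2\mathcal E$. ∎

### 7.4 Proof of Lemma 3.1

By (7), $\Psi$ is large when $p_0$ is large, and $\psi/\Psi\le\sqrt{c_0+1/p}$. So $np\le K^{1/10}$ when $c_0$ is small and $p_0$ is large. Put
$$s=\frac{\Psi}{6p}<\frac14,\qquad\rho=1-s,\qquad\mu=\frac{\psi}{1000},\qquad\nu=\min(\mu,1).$$
Then $\mu/s=0.006\Psi$ and $\mu\le0.0015\Psi$.

*Step 1: the noise-shaping filter.* For $|z|<1$, let $d(z)=1-(1-\nu)z$ and $q(z)=(1-z)/d(z)$. Define
$$H_0(z)=q(z)^2\exp\Big(-\frac{\mu z}{1-z}\Big),\qquad H(z)=H_0(\rho z)=\sum_{j\ge0}h_jz^j.$$
Note that $h_0=1$. We have $\operatorname{Re}\{z/(1-z)\}>-1/2$ and $1/q=1+\nu z/(1-z)$. Hence $|q|\le\min(2,e^\nu)$ and $|H_0|\le e^{5\mu/2}$. Differentiation gives
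$$H_0'(z)=-\frac{2\nu q(z)+\mu}{d(z)^2}\exp\Big(-\frac{\mu z}{1-z}\Big),\qquad|H_0'|\le\frac{5\mu e^{\mu/2}}{|d|^2}.$$
On the circle $|z|=\rho$ we have $|d|\ge\nu$, and the mean of $|d|^{-2}$ is at most $1/\nu$. Parseval's identity yields
$$\sum_{j\ge1}h_j^2\le e^{5\mu}-1\le5\mu e^{5\mu},\qquad\sum_{j\ge1}j^2h_j^2\le25\mu^2e^\mu\nu^{-3}.\tag{9}$$
Split $\sum_j|h_j|$ at $j=\lceil1/\nu\rceil$ and apply the Cauchy–Schwarz inequality to each part. Since $\mu/\nu\le e^\mu$,
$$\|H\|_1\le1+\sqrt{10\mu/\nu}\,e^{5\mu/2}+5(\mu/\nu)e^{\mu/2}\le\Lambda:=10e^{3\mu}.\tag{10}$$

*Step 2: its inverse.* The function
$$\frac1{H_0(z)}=\Big(1+\frac{\nu z}{1-z}\Big)^2\exp\Big(\frac{\mu z}{1-z}\Big)$$
has non-negative coefficients, and its value at $1-s/2$ is at most $e^{6\mu/s}$. Write $1/H=\sum_{j\ge0}a_jz^j$, so that $a_0=1$ and $a_j\ge0$. As $\rho\le(1-s/2)^2$,
$$\sum_{j>p}a_j\le(1-s/2)^pe^{6\mu/s}\le e^{-\Psi/25}.\tag{11}$$

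*Step 3: the weighted average.* Let $L=\lceil2\pi/s\rceil\le7/s$ and $r=\lfloor p/L\rfloor\ge\Psi/42-1$. Define
$$f(z)=\sum_{j=1}^pf_jz^j=z\Big(\frac{1+z+\dots+z^{L-1}}L\Big)^r.\tag{12}$$
The $f_j$ are non-negative and sum to one.

If $s\le|\omega|\le\pi$, then $|f(e^{i\omega})|\le(\pi/(L|\omega|))^r\le2^{-r}$. If $|\omega|\le s$ and $z=\rho e^{i\omega}$, then $|1-z|^2\le2s^2$ and $\operatorname{Re}(1-z)\ge s$. In that case
$$\operatorname{Re}\frac z{1-z}\ge\frac1{2s}-1\ge\frac1{4s}.$$
Combining the two ranges,
$$\|fH\|_2\le\sup_{|z|=1}|fH|\le\max\big\{2^{-r}e^{5\mu/2},\,4e^{-\mu/(4s)}\big\}\le4K^{-2}.\tag{13}$$

*Step 4: the innovations.* Let $\tau=1/(2\sqrt n)$ and $g=1/\sigma'(\tau)\in[4,4.3]$. Choose $b_j=ga_j$, and write $u_t=U_t/g$. Then $E[x_t\mid\mathcal F_{t-1}]=\Phi(u_t)$, where
$$\Phi(u)=\tfrac12\{\sigma(gu+\tau)+\sigma(gu-\tau)-1\}.$$
We have $\Phi(0)=0$, $\Phi'(0)=1$ and $|\Phi''|\le g^2/10<2$. Hence $|\Phi(u)-u|\le u^2$.

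The innovation $e_t=x_t-\Phi(u_t)$ is the sum of $X_t/n-\pi_t$ and $\pi_t-E[\pi_t\mid\mathcal F_{t-1}]$. The second term has modulus at most $\tau/4$. Two applications of Hoeffding's lemma give $E[e^{\lambda e_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/(2n)}$ for all real $\lambda$.

Put $Q_t=\sum_{j=1}^{t-1}h_je_{t-j}$. By (9),
$$P\Big(|Q_t|>\frac1{8\Lambda}\Big)\le2\exp\Big(-\frac{n}{64\psi e^{0.011\psi}}\Big)\le2e^{-\Psi/100}.$$
For the last step, use $n/\psi=\Psi$ and $\psi\le1$ when $n\le\sqrt p$. Otherwise use $n=\Psi e^{\psi-1}\psi^{-1/2}$ and $e^{0.989\psi-1}\psi^{-3/2}\ge0.8$.

By a union bound, with probability at least $1-K^{-1}$ we have $|Q_t|\le1/(8\Lambda)$ for all $t\le K$. We work on this event.

*Step 5: the nonlinear recursion.* Put $y_t=\sum_{j\ge0}a_jx_{t-j}$, so that $x_t=\sum_{j\ge0}h_jy_{t-j}$. Both sequences vanish for $t\le0$. Let $w_t=\sum_{j>p}a_jx_{t-j}$, which is bounded by (11). For $t\ge1$,
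$$y_t=x_t-u_t+w_t=e_t+\{\Phi(u_t)-u_t\}+w_t,\qquad u_t=\sum_{j\ge1}h_jy_{t-j}+w_t.$$
By (10) and (11),
$$|u_t|\le|Q_t|+\Lambda\max_{i<t}u_i^2+\Lambda e^{-\Psi/25}.$$
The last term is at most $1/(8\Lambda)$ for large $\Psi$, because $\Lambda^2\le100e^{0.009\Psi}$. Induction now gives $|u_t|\le1/(2\Lambda)\le1/20$ for all $t\le K$.

Consequently $|U_t|\le1/2$ and $|y_t|\le1$ for these $t$. The sequence $V$ is obtained from $y$ by the filter $fH$. So (13) gives
$$|V_t|\le\sqrt t\,\|fH\|_2\le4K^{-3/2}\le K^{-1}.\qquad∎$$

### 7.5 Proof of Theorem 3.2

At each time take a reset indicator, the variable $\xi_t$, and a uniform variable from which $X_t$ is drawn. These triples are i.i.d., and we let them generate the filtration. Resets occur arbitrarily far in the past. The process is therefore a well-defined function of the triples that commutes with time shifts, and it is strictly stationary.

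If a reset occurs in $\{1,\dots,k\}$, the observations after time $k$ do not depend on the triples up to time 0. Resampling those triples shows that
$$|P(A\mid\mathcal F_0)-P(A)|\le(1-K^{-1/2})^k$$
for every event $A$ determined by $(W_t,X_t)_{t>k}$. This is geometric $\phi$-mixing. Moreover, $|W_t|\le1$, $\mathrm{Var}(W_t\mid\mathcal F_{t-1})=1/(4n)$, and $\pi_t=\sigma(W_t)\in[1/4,3/4]$.

Keep the notation $V_t=\sum_{j=1}^pf_jx_{t-j}$. For an integer $1\le k\le K^{1/4}$, define
$$\mathcal G_k=\{|U_t|\le1/2\text{ and }|V_t|\le K^{-1}\text{ for }1\le t\le k\}.$$
Condition on the reset times. Suppose that none lies in $[1-p,k-1]$ and that at least one lies in $[k-K,-p]$. After the last of these resets, the process follows (4) until the truncation in $W_t$ first takes effect. Lemma 3.1 therefore applies, and
$$P(\mathcal G_k^c)\le(k+p-1)K^{-1/2}+e^{-\sqrt K/2}+K^{-1}\le(k+p)K^{-1/2}.\tag{14}$$

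Since $|V_1|\le1/2$ always, the case $k=1$ gives $EV_1^2\le pK^{-1/2}$. The vector in (6) satisfies $\Delta^TZ_0=2V_1$ and $\|\Delta\|\ge1$. Hence
$$\lambda_{\min}(\Sigma)\le nEV_1^2\le npK^{-1/2}\le K^{-1/3}.\tag{15}$$
This is the stated bound. ∎

### 7.6 Proof of Theorem 4.1

Write $A\lesssim A'$ for $A\le e^{C'\Psi}A'$, where $C'$ depends only on $B,l,N$. Only finitely many such inequalities are used. We choose $C$ so large that each of these factors is at most $m^{1/100}$ and $m$ exceeds every required constant. Note that $\|Z_{t-1}\|\le\zeta:=(1+pn^2+l)^{1/2}\lesssim1$.

We first modify the process. From the first time at which $\pi_t$ leaves $[\sigma(-B),\sigma(B)]$, or from time $M+1$ if that comes earlier, use success probability $1/2$. Use independent random signs for all later covariates. The modified process satisfies the hypotheses of Theorem 3.1. It agrees with the original up to time $M$ with probability at least $1-\varepsilon$. We prove two probability bounds for it and then work on the event of agreement.

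Let $\mathcal I$ be a fixed interval of at least $m^{9/10}$ times. It contains $J=\lfloor|\mathcal I|/T\rfloor$ consecutive blocks of length $T$. On each block, center $\sum Z_{t-1}Z_{t-1}^T$ at its conditional mean given the past. This gives martingale differences whose sum has expected squared Frobenius norm at most $JT^2\zeta^4$. By Theorem 3.1 and Chebyshev's inequality,
$$\lambda_{\min}\Big(\sum_{t\in\mathcal I}Z_{t-1}Z_{t-1}^T\Big)\gtrsim|\mathcal I|\tag{16}$$
except with probability $\lesssim1/|\mathcal I|$. We use this for $\mathcal I_0=\{1,\dots,m\}$. In part (c) we also use it for the set $\mathcal I_1$ of the first $\lceil m^{9/10}\rceil$ times at which $\beta_1$ is in force.

Next let $\mathcal M_k=\sum_{t=1}^kZ_{t-1}(X_t-n\pi_t)$. By Doob's inequality, $\max_{k\le M}\|\mathcal M_k\|\le m^{0.55}$ except with probability $\lesssim m^{-0.1}$. All the exceptional events together have probability at most $\varepsilon+m^{-1/20}$.

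For an interval $\mathcal I$ on which the parameter equals $\beta^*$, put
$$R_{\mathcal I}(\beta)=n\sum_{t\in\mathcal I}Z_{t-1}\{\sigma(\beta^TZ_{t-1})-\pi_t\}.$$
Then $\|R_{\mathcal I}(\beta)\|\lesssim|\mathcal I|\,\|\beta-\beta^*\|$. For a unit vector $v$, the function $r\mapsto v^TR_{\mathcal I}(\beta^*+rv)$ is non-decreasing. For $0\le r\le1/\zeta$ it is at least $\sigma'(B+1)\,r\sum_{t\in\mathcal I}(v^TZ_{t-1})^2$. So (16) implies
$$v^TR_{\mathcal I}(\beta^*+rv)\gtrsim|\mathcal I|\min(r,1)\qquad(r\ge0).\tag{17}$$

(a) The log partial likelihood is strictly concave by (16), and its gradient is $\mathcal M_m-R_{\mathcal I_0}(\beta)$. On the sphere $\|\beta-\beta_0\|=m^{-2/5}$, its outward derivative is at most $m^{0.55}-m^{0.59}<0$. It therefore has a unique maximizer, which lies inside the sphere.

(b) Before the change, the upper bound on $R_{\mathcal I}$ gives $\|S(m,k)\|\lesssim m^{0.55}+m^{0.6}$. Hence $\|S(m,k)\|<m^{3/4}$, and (5) fails.

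(c) We have $\|\hat\beta-\beta_1\|\ge m^{-1/10}/2$, so (17) gives $\|R_{\mathcal I_1}(\hat\beta)\|\ge m^{0.79}$. At the end of $\mathcal I_1$,
$$\|S(m,k)\|\ge m^{0.79}-m^{3/4}-2m^{0.55}\ge m^{3/4}.\qquad∎$$

### 7.7 Proof of Theorem 5.1

We include the history up to time 0, the variables $\xi_t$ and the resets among the observations. This can only increase the total variation distance.

Define $\mathcal G_M$ as in Section 7.5. In both models $P_\infty(\mathcal G_M^c)\le2K^{-1/4}$. For Model I this follows from Lemma 3.1, since $p+M\le K$. For Model II it follows from (14).

The change adds $\Delta^TZ_{t-1}=2V_t$ to the log-odds. Define an intermediate law $\tilde P$ that adds $2V_t\mathbf 1\{|V_t|\le K^{-1}\}$ instead, for $t\ge t^*$.

Two binomial laws whose log-odds differ by $d$ have Kullback–Leibler divergence at most $nd^2/8$. All other conditional laws agree. The chain rule gives
$$\mathrm{KL}(P_\infty\,\|\,\tilde P)\le\frac{Mn}{2K^2}\le K^{-1},$$
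and Pinsker's inequality gives $d_{TV}(P_\infty,\tilde P)\le K^{-1/2}$.

The measures $\tilde P$ and $P_{t^*}$ coincide on $\mathcal G_M$. Hence
$$d_{TV}(\tilde P,P_{t^*})\le P_{t^*}(\mathcal G_M^c)=\tilde P(\mathcal G_M^c)\le2K^{-1/4}+K^{-1/2}.$$
Since $K$ is large, the triangle inequality gives the bound $K^{-1/5}$.

The log-odds have modulus at most 2 on $\mathcal G_M$ in Model I, and everywhere in Model II. This gives Assumption 2 with the stated $\varepsilon$. Assumption 1 holds because $|W_t|\le1$ and $\mathrm{Var}(W_t\mid\mathcal F_{t-1})=1/(4n)$ under every law. ∎

### 7.8 Proof of Theorem 6.1

(a) Apply Theorem 3.1 with $n=1$ and $l=0$, choosing the intercept so as to center the linear form. The covariance matrix is real and symmetric, so the resulting bound also holds for complex vectors. Since $\sup_{|z|=1}|F|^2\le p\|F\|_2^2$, every complex polynomial $F$ of degree less than $p$ satisfies
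$$\int|F(e^{i\omega})|^2\,d\varrho(\omega)\ge e^{-Cp^{1/3}}\sup_{|z|=1}|F|^2.$$
Take $L=\lceil2\pi/s\rceil$, $p=rL$ and
$$F(z)=\Big\{L^{-1}\sum_{j=0}^{L-1}(ze^{-i\omega_0})^j\Big\}^r.$$
Its supremum on the circle is 1, and $|F|\le2^{-r}$ outside the arc. Therefore
$$\varrho([\omega_0-s,\omega_0+s])\ge e^{-C'(r/s)^{1/3}}-4^{-r}.$$
Choosing $r=\lceil A/\sqrt s\rceil$, with $A=A(\theta)$ large, proves the claim.

(b) Use the counts of Model II with $n=1$. Their conditional probabilities given their own past are averages of $\pi_t$, so they lie in $[1/4,3/4]$. By (15),
$$\int|f(e^{i\omega})|^2\,d\varrho(\omega)=\mathrm{Var}(V_1)\le K^{-1/3}.$$
Put $s_p=p^{-2/3}/6$. The parameters in (12) satisfy $L\le7/s_p$ and $r\le\Psi$. For $|\omega|\le\epsilon s_p$,
$$|f(e^{i\omega})|^2\ge\big(1-(L\omega)^2/8\big)^{2r}\ge(1-7\epsilon^2)^{2\Psi}\ge K^{-1/6},$$
provided that $\epsilon$ is a small absolute constant. Hence
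$$\varrho([-\epsilon s_p,\epsilon s_p])\le K^{-1/6}=e^{-p^{1/3}/12000}.$$
Take the largest $p$ with $\epsilon s_p\ge s$. Then $p^{1/3}\asymp s^{-1/2}$, and $p\ge p_0$ when $s$ is small. ∎
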